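\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\toL}{\overset{\mathcal L}{\longrightarrow}}
\newcommand{\wh}{\widehat\theta_n}
\newcommand{\wt}{\widetilde\theta_n}
\newcommand{\wb}{\overline\theta_n}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{A short proof of the chi-square limit of robust Wald-type tests
for non-homogeneous observations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basu, Ghosh, Martin and Pardo obtained chi-square limits for Wald-type tests
built on the minimum density power divergence estimator from independent,
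non-identically distributed data. We give one short proof that covers simple
and composite hypotheses, local alternatives and shrinking contamination. It
uses no earlier result about the estimator: a single inequality yields both its
existence and its linear expansion, and contamination is handled by computing a
mean and a variance. We also make explicit the conditions used when the law of
the data changes with the sample size.
\end{abstract}

\section{Introduction}

Let $Y_1,\dots,Y_n$ be independent, and let $Y_i$ be modelled by a distribution
$F_{i,\theta}$ with density $f_{i,\theta}$ and score
$u_{i,\theta}=\nabla\log f_{i,\theta}$. The parameter
$\theta\in\Theta\subset\mathbb R^p$ is shared by all observations, as in
regression with a fixed design, and $\nabla$ denotes differentiation in
$\theta$. For a fixed $\tau>0$, the density power divergence \cite{BHHJ} leads
to the loss
\[
V_i(y;\theta)=\int f_{i,\theta}^{1+\tau}
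-\Big(1+\frac1\tau\Big)f_{i,\theta}^{\tau}(y).
\]
For $\tau=0$ one takes $V_i=-\log f_{i,\theta}$. In both cases
$\nabla V_i=-(1+\tau)D_i$, where
\[
D_i(y;\theta)=f_{i,\theta}^{\tau}(y)u_{i,\theta}(y)-\xi_i(\theta),\qquad
\xi_i(\theta)=\int u_{i,\theta}f_{i,\theta}^{1+\tau}.
\]
Following Ghosh and Basu \cite{GB13}, a minimum density power divergence
estimator (MDPDE) is a consistent sequence $\wh$ which, with probability tending
to one, solves
\[
U_n(\theta):=\avg D_i(Y_i;\theta)=0 .
\]
Its asymptotic behaviour is described by the matrices
\begin{gather*}
J_i(\theta)=\int u_{i,\theta}u_{i,\theta}^Tf_{i,\theta}^{1+\tau},\qquad
\Psi_n(\theta)=\avg J_i(\theta),\qquad
\Omega_n(\theta)=\avg\operatorname{Cov}_\theta D_i(Y_i;\theta),\\
\Sigma_n(\theta)=\Psi_n^{-1}(\theta)\Omega_n(\theta)\Psi_n^{-1}(\theta),\qquad
\Sigma(\theta)=\lim_{n\to\infty}\Sigma_n(\theta),
\end{gather*}
and its influence function at contamination points $t_1,\dots,t_n$ is
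\[
IF_n(\theta)=\Psi_n^{-1}(\theta)\,\avg D_i(t_i;\theta).
\]

The main result of Basu, Ghosh, Martin and Pardo \cite{BGMP} is that Wald-type
statistics based on the MDPDE have ordinary chi-square limits. The limit is
central under the null hypothesis (their Theorems 2 and 6, numbered as in the
arXiv version). It is non-central under local alternatives (Theorems 4 and 8)
and under contamination of order $n^{-1/2}$ (Theorems 9 and 11). Their proofs
rest on three facts that are not proved there:
\begin{enumerate}
\item[(a)] the existence, consistency and asymptotic normality of the MDPDE,
taken from \cite{GB13};
\item[(b)] an expansion of the minimum divergence functional at the
contaminated law;
\item[(c)] asymptotic normality around the value of that functional. This is
inferred from (a), although (a) concerns laws that do not change with $n$.
\end{enumerate}
The same scheme appears in \cite{GMMP,GB19}. Within the general theory of
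$M$-estimation, (a) can be obtained from the inverse function theorem or the
contraction principle \cite{Fo,YJ,JS,Ku}. Shrinking contamination is usually
treated through Fr\'echet differentiability \cite{HR} or local asymptotic
normality \cite{Ri}.

Our proof needs none of these tools. It makes (b) and (c) unnecessary by
expanding the estimating equation at the parameter of the \emph{uncontaminated}
law, where its mean is exactly linear in the amount of contamination. It
obtains (a) from one inequality, without separate arguments for existence, rate
and linearity. Apart from Slutsky's lemma and the continuous mapping theorem,
the only limit theorem quoted is that of Lindeberg and Feller.

The ingredients have a history. Working in a small ball around the linear
approximation is the idea of Hjort and Pollard \cite{HP}, who use it for convex
criteria; our criterion need not be convex. Locating a root through the sign of
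an inner product is classical; see for instance \cite{Po}. Representing
contamination by Bernoulli variables is standard \cite{Ru}. What we contribute
is the way they are combined.

The hypotheses are listed in Appendix~\ref{app}. For the null limits they are
implied by those printed in \cite{BGMP}. That paper does not say how its
conditions are to be read when the law of the data moves with $n$. We evaluate
them, together with $\Sigma_n$ and $IF_n$, at the true parameter. Under
contamination we also restrict the growth of the points $t_i$, since the result
is false without some such restriction.

Section~\ref{s2} contains the theorem and its complete proof.
Section~\ref{s3} deduces the level and power influence functions.
Section~\ref{s4} checks the hypotheses in regression models and gives the
counterexample just mentioned, and Section~\ref{s5} closes with some remarks.

\section{Wald-type tests under non-homogeneous and contaminated data}\label{s2}

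Let $h:\mathbb R^p\to\mathbb R^r$ be continuously differentiable, with Jacobian
$H^T(\theta)$. Fix $\theta_0$ with $h(\theta_0)=0$, write $H_0=H(\theta_0)$ and
$\Sigma_0=\Sigma(\theta_0)$, and suppose that $S=H_0^T\Sigma_0H_0$ is
non-singular.

\begin{definition}[\cite{BGMP}]
The Wald-type statistic for the composite hypothesis $h(\theta)=0$ is
\[
W_n=n\,h^T(\wh)\big[H^T(\wh)\Sigma(\wh)H(\wh)\big]^{-1}h(\wh).
\]
For the simple hypothesis $\theta=\theta_0$ it is
$W_n^0=n(\wh-\theta_0)^T\Sigma_0^{-1}(\wh-\theta_0)$.
\end{definition}

Let $\theta_n\to\theta_0$ with $\sqrt n\,h(\theta_n)\to d^*$, let
$\epsilon\ge0$, and suppose that
\begin{equation}\label{law}
Y_i\sim(1-\eta)F_{i,\theta_n}+\eta\wedge_{t_i},\qquad \eta=\epsilon/\sqrt n,
\end{equation}
where $\wedge_t$ is the point mass at $t$. From now on $\Psi_n$, $\Omega_n$ and
$\Sigma_n$ without an argument are evaluated at $\theta_n$, and $|\cdot|$ is the
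Euclidean norm of a vector or matrix. Put
\[
\psi_i(y)=\Psi_n^{-1}D_i(y;\theta_n),\qquad
A_i(y)=\nabla D_i(y;\theta_n)+J_i(\theta_n),
\]
and let $M_i(y)$ be the Lipschitz constant of $\nabla D_i(y;\cdot)$ given by
condition (C3). Finally let $b=\lim IF_n(\theta_n)=\lim\avg\psi_i(t_i)$, with
$\epsilon b$ read as $0$ when $\epsilon=0$.

\begin{theorem}\label{main}
Under (\ref{law}) and the conditions of Appendix~\ref{app}, an MDPDE exists.
Every MDPDE satisfies
$\sqrt n(\wh-\theta_n)\toL\mathcal N(\epsilon b,\Sigma_0)$ and
\[
W_n\toL\chi_r^2(\delta_\epsilon),\qquad
\delta_\epsilon=(d^*+\epsilon H_0^Tb)^TS^{-1}(d^*+\epsilon H_0^Tb).
\]
The same holds for $W_n^0$, with $h(\theta)=\theta-\theta_0$ and $r=p$.
\end{theorem}

We use the Lindeberg--Feller theorem in the following form
\cite[Proposition 2.27]{vdV}. If $\zeta_{n1},\dots,\zeta_{nn}$ are independent
centred random vectors, $\sum_i\operatorname{Cov}\zeta_{ni}\to\Sigma_0$, and
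$\sum_iE|\zeta_{ni}|^2\,1\{|\zeta_{ni}|>\kappa\}\to0$ for every $\kappa>0$, then
$\sum_i\zeta_{ni}\toL\mathcal N(0,\Sigma_0)$.

\medskip
\begin{proof}
\emph{Step 1: three averages.} We show that
\begin{equation}\label{three}
\begin{gathered}
Z_n:=\frac1{\sqrt n}\sum_{i=1}^n\psi_i(Y_i)\toL\mathcal N(\epsilon b,\Sigma_0),\\
\bar A_n:=\avg A_i(Y_i)=o_p(1),\qquad \bar M_n:=\avg M_i(Y_i)=O_p(1).
\end{gathered}
\end{equation}
First take independent $X_i\sim F_{i,\theta_n}$. The definition of $\xi_i$ gives
$\int D_i(y;\theta)f_{i,\theta}(y)=0$, and differentiating this identity gives
$\int\nabla D_i(y;\theta)f_{i,\theta}(y)=-J_i(\theta)$. So $\psi_i(X_i)$ and
$A_i(X_i)$ are centred. The $\psi_i(X_i)$ have average covariance
$\Sigma_n\to\Sigma_0$ by (C6), and they inherit the Lindeberg condition (C5)
because $|\psi_i|^2\le\tr(\Sigma_n)\,|\Omega_n^{-1/2}D_i|^2$. Hence
$n^{-1/2}\sum_i\psi_i(X_i)\toL\mathcal N(0,\Sigma_0)$. Splitting $A_i$ at the
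level $N$ and centring both parts,
\[
E\Big|\avg A_i(X_i)\Big|\le\frac N{\sqrt n}
+\frac2n\sum_{i=1}^nE|A_i(X_i)|\,1\{|A_i(X_i)|>N\},
\]
so the left side tends to zero by (C4).

Now produce $Y_i$ by replacing $X_i$ with $t_i$, independently with probability
$\eta$. The resulting change in $n^{-1/2}\sum_i\psi_i$ is a sum of independent
terms. By (C7) it has
\[
\text{mean }\ \epsilon\,\avg\psi_i(t_i)\to\epsilon b,\qquad
\text{total variance at most }\
\eta\Big(\tr\Sigma_n+\avg|\psi_i(t_i)|^2\Big)\to0,
\]
so it equals $\epsilon b+o_p(1)$. For $a_i=A_i$ or $a_i=M_i$, the change in
$\avg a_i$ has expected norm at most $\eta\,\avg(|a_i(t_i)|+E|a_i(X_i)|)$. By
(C3), (C4) and (C7) this is $o(1)$ for $A_i$ and $O(1)$ for $M_i$. Since
$\avg EM_i(X_i)=O(1)$, we have (\ref{three}).

\medskip
\emph{Step 2: one inequality.} Put $\wt=\theta_n+Z_n/\sqrt n$. Then
$U_n(\theta_n)=\Psi_n(\wt-\theta_n)$ and $\nabla U_n(\theta_n)=\bar A_n-\Psi_n$.
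For $\theta$ in the ball $\omega$ of (C1), the mean value inequality therefore
gives
\begin{equation}\label{taylor}
|U_n(\theta)+\Psi_n(\theta-\wt)|\le\rho_n(\theta)\,|\theta-\theta_n|,\qquad
\rho_n(\theta)=|\bar A_n|+\bar M_n|\theta-\theta_n| .
\end{equation}
Let $\wb$ be any random sequence which tends to $\theta_0$ in probability and,
with probability tending to one, satisfies
\begin{equation}\label{sign}
w^TU_n(\wb)\ge0,\qquad\text{where } w=\wb-\wt .
\end{equation}
By (C2), (\ref{sign}) and (\ref{taylor}),
\begin{equation}\label{key}
\lambda|w|^2\le w^T\big(U_n(\wb)+\Psi_nw\big)
\le\rho_n(\wb)\,|w|\,\big(|w|+|Z_n|/\sqrt n\big).
\end{equation}
Since $\rho_n(\wb)=o_p(1)$ and $Z_n=O_p(1)$ by (\ref{three}), this forces
$w=o_p(n^{-1/2})$.

We apply this twice. Let $\wb$ be a measurable minimizer of
$\sum_iV_i(Y_i;\theta)$ over the closed ball with centre $\wt$ and radius
$n^{-1/2}$, which lies in $\omega$ with probability tending to one. The
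criterion has gradient $-n(1+\tau)U_n$, and its derivative at $\wb$ in the
direction of the centre is non-negative. That is (\ref{sign}). So
$w=o_p(n^{-1/2})$, and with probability tending to one $\wb$ is an interior
point, hence a root of $U_n$. Thus an MDPDE exists. Next, every MDPDE satisfies
(\ref{sign}) with equality, so
\[
\sqrt n(\wh-\theta_n)=Z_n+o_p(1)\toL\mathcal N(\epsilon b,\Sigma_0).
\]

\emph{Step 3: the statistic.} As $H$ is continuous,
\[
\sqrt n\,h(\wh)=\sqrt n\,h(\theta_n)+H_0^TZ_n+o_p(1)
\toL\mathcal N(d^*+\epsilon H_0^Tb,\,S).
\]
The matrix inverted in $W_n$ tends to $S$ in probability, and the one inverted
in $W_n^0$ equals $S$. Either statistic thus converges in law to the squared
length of a $\mathcal N(S^{-1/2}(d^*+\epsilon H_0^Tb),I_r)$ vector, which is
$\chi_r^2(\delta_\epsilon)$ by definition.
\end{proof}

The chi-square limits of \cite{BGMP} are special cases. Taking $\epsilon=0$ and
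$\theta_n=\theta_0$ gives $W_n^0\toL\chi_p^2$ and $W_n\toL\chi_r^2$, their
Theorems 2 and 6. Taking $\epsilon=0$ and $h(\theta_n)=d^*/\sqrt n$ gives
Theorem 8(ii). If $\theta_n=\theta_0+d/\sqrt n$, then $d^*=H_0^Td$ and
\[
\delta_\epsilon=(d+\epsilon b)^TH_0\big[H_0^T\Sigma_0H_0\big]^{-1}
H_0^T(d+\epsilon b).
\]
This gives Theorems 4 and 8(i) for $\epsilon=0$, and the first parts of
Theorems 9 and 11 for $\epsilon>0$.

\section{Robustness of the level and the power}\label{s3}

Let $c$ be the upper $\alpha$ point of $\chi_r^2$, and let
$\pi(\epsilon)=\lim_nP(W_n>c)$ under (\ref{law}). The power influence function
is $PIF=\pi'(0)$, and the level influence function $LIF$ is the same quantity
for $\theta_n=\theta_0$. These are the derivatives computed in the proofs of
\cite{BGMP}. The definition displayed there differentiates before letting
$n\to\infty$; we make no claim about that order of operations.

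\begin{theorem}\label{pif}
Assume the conditions of Theorem~\ref{main}, and let $q_v=P(\chi_{r+2v}^2>c)$.
For either statistic,
\[
\pi(\epsilon)=e^{-\delta_\epsilon/2}\sum_{v=0}^\infty
\frac{\delta_\epsilon^v}{v!\,2^v}\,q_v,\qquad
PIF=K_r^*(\delta_0)\,d^{*T}S^{-1}H_0^Tb,\qquad LIF=0,
\]
where
$K_r^*(s)=e^{-s/2}\sum_{v\ge0}\frac{s^{v-1}(2v-s)}{v!\,2^v}\,q_v$, extended to
$s=0$ by continuity.
\end{theorem}

\begin{proof}
The law $\chi_r^2(s)$ is the mixture of the laws $\chi_{r+2v}^2$ with
Poisson$(s/2)$ weights, so
$Q(s):=P(\chi_r^2(s)>c)=e^{-s/2}\sum_v s^vq_v/(v!\,2^v)$. This power series
converges everywhere, and $2Q'=K_r^*$. Theorem~\ref{main} gives
$\pi(\epsilon)=Q(\delta_\epsilon)$. The derivative of $\delta_\epsilon$ at
$\epsilon=0$ is $2d^{*T}S^{-1}H_0^Tb$, which vanishes when $d^*=0$. The chain
rule finishes the proof.
\end{proof}

With $d^*=H_0^Td$, these are the second parts of Theorems 9 and 11 of
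\cite{BGMP}, together with their Theorems 10 and 12.

\section{Examples}\label{s4}

\subsection{Normal and Poisson regression with fixed design}

Let $F_{i,\theta}$ be normal with mean $x_i^T\beta$ and unknown variance
$\phi$, or Poisson with mean $\exp(x_i^T\beta)$, and let $\tau>0$. Suppose that
the $x_i$ are bounded, that the eigenvalues of $\avg x_ix_i^T$ stay away from
zero, and that the limit $\Sigma$ exists. Choose $\omega$ with compact closure
in $\Theta$.

Each $\theta$-derivative of $f_{i,\theta}^\tau(y)$ is $f_{i,\theta}^\tau(y)$
times a polynomial in $y$ with bounded coefficients, and
$f_{i,\theta}(y)\le Ce^{-|y|}$ uniformly in $i$ and $\theta\in\omega$. So (C1)
holds and $D_i$, $A_i$, $M_i$ are uniformly bounded, which gives (C3) and (C4).

Both $J_i(\theta)$ and $\operatorname{Cov}_\theta D_i$ have the form
$\gamma(x_i,\theta)x_ix_i^T$ with $\gamma$ positive and continuous, bordered in
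the normal case by a positive diagonal entry depending continuously on $\phi$.
Hence $\Psi_n(\cdot)$ and $\Omega_n(\cdot)$ are bounded and equicontinuous on
$\omega$, with eigenvalues bounded away from zero. This gives (C2), (C5) and
(C6). The growth conditions in (C7) hold for every choice of points $t_i$ in
the support.

\subsection{Unrestricted contamination points}\label{counter}

Take $F_{i,\theta}=\mathcal N(\theta,1)$, $\tau=0$, $\theta_n=\theta_0=0$,
$\epsilon>0$ and $t_i=(-1)^ii^{1/4}$. Then $\psi_i(y)=y$ and $A_i=M_i=0$,
conditions (C1)--(C6) hold, and $IF_n(0)=\avg t_i\to0$. Read without a
restriction on the $t_i$, Theorem 9 of \cite{BGMP} would give the limit
$\chi_1^2$ for $W_n^0=n\bar Y^2$.

However, $\sqrt n\,\bar Y$ has mean tending to zero and variance
\[
(1-\eta)\Big(1+\eta\,\avg\sqrt i\Big)\longrightarrow1+\frac{2\epsilon}3 .
\]
The Lindeberg condition holds because $n^{-2}\sum_iEY_i^4\le3/n+\eta\to0$.
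Therefore $W_n^0\toL(1+2\epsilon/3)\chi_1^2$. Here
$\avg|\psi_i(t_i)|^2$ has exact order $\sqrt n$, so the bound $o(\sqrt n)$ on it
in (C7) cannot be relaxed to $O(\sqrt n)$.

\section{Concluding remarks}\label{s5}

All the probabilistic input to Theorem~\ref{main} is in (\ref{three}), and all
the analysis of the estimator is in (\ref{key}). The matrices $\Psi_n$ and
$\Omega_n$ need not converge, or even be bounded.

The influence function need not converge either. If $IF_n(\theta_n)$ is only
bounded, define $\delta_{\epsilon,n}$ with $IF_n(\theta_n)$ in place of $b$.
Applying the theorem along subsequences gives
$P(W_n>c)-P(\chi_r^2(\delta_{\epsilon,n})>c)\to0$.

We have not considered the normal approximations at fixed alternatives
(Theorems 3 and 7 of \cite{BGMP}). Nor do we claim that the local results
follow from conditions imposed at $\theta_0$ alone. The proofs in \cite{BGMP}
also invoke the theory of the estimator at $\theta_n$.

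\appendix
\section{Assumptions}\label{app}

Let $X_i\sim F_{i,\theta_n}$. The following are required for all large $n$.
Labels in square brackets name the corresponding Ghosh--Basu conditions, as
listed in \cite{BGMP}.

\begin{enumerate}
\item[(C1)] [A1--A3] On an open ball $\omega\subset\Theta$ centred at
$\theta_0$, the map $\theta\mapsto f_{i,\theta}(y)$ is positive and twice
continuously differentiable for all $y$ in a set $\mathcal Y$ that carries
every $F_{i,\theta}$. The integral $\int f_{i,\theta}^{1+\tau}$ may be
differentiated twice under the integral sign.

\item[(C2)] [A4] The eigenvalues of $\Psi_n$ are at least $\lambda$, for some
fixed $\lambda>0$.

\item[(C3)] [A5] For $y\in\mathcal Y$ and $\theta,\theta'\in\omega$,
$|\nabla D_i(y;\theta)-\nabla D_i(y;\theta')|\le M_i(y)|\theta-\theta'|$, where
$\avg EM_i(X_i)=O(1)$.

\item[(C4)] [A6]
$\displaystyle\lim_{N\to\infty}\sup_n\avg E|A_i(X_i)|\,1\{|A_i(X_i)|>N\}=0$.

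\item[(C5)] [A7] The vectors
$\zeta_{ni}=n^{-1/2}\Omega_n^{-1/2}D_i(X_i;\theta_n)$ satisfy
$\sum_iE|\zeta_{ni}|^2\,1\{|\zeta_{ni}|>\kappa\}\to0$ for every $\kappa>0$.

\item[(C6)] $\Sigma$ is continuous at $\theta_0$, and
$\Sigma_n(\theta_n)-\Sigma(\theta_n)\to0$.

\item[(C7)] (Only if $\epsilon>0$.) The $t_i$ lie in $\mathcal Y$, the limit
$b=\lim IF_n(\theta_n)$ exists, and
\[
\avg\big(|\psi_i(t_i)|^2+|A_i(t_i)|\big)=o(\sqrt n),\qquad
\avg M_i(t_i)=O(\sqrt n).
\]
\end{enumerate}

The rest of this appendix compares these conditions with those of \cite{BGMP}.
It is not used in the proofs of Theorems~\ref{main} and \ref{pif}.

\paragraph{The null hypothesis.}
Let $\theta_n=\theta_0$ and $\epsilon=0$. The bounds on third derivatives in
(A5) give (C3). The matrix $-(1+\tau)A_i$ is the centred Hessian of $V_i$, so
(C4) is the second half of (A6). Condition (C6) reduces to the definition of
$\Sigma$ and the continuity assumed throughout \cite{BGMP}. Thus nothing has
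been added.

\paragraph{Local alternatives.}
Conditions (C1)--(C5) are the Ghosh--Basu conditions at the true parameter.
Given these, the convergence in (C6) excludes no case in which Theorem 4 of
\cite{BGMP} holds.

\begin{proposition}
Assume (C1)--(C5), with $\epsilon=0$, $\theta_n=\theta_0+d/\sqrt n$ and
$\Sigma_0$ non-singular. If $W_n^0\toL\chi_p^2(d^T\Sigma_0^{-1}d)$ for some
MDPDE, then $\Sigma_n(\theta_n)\to\Sigma_0$.
\end{proposition}

\begin{proof}
Tightness of $W_n^0$ gives $\wh-\theta_n=O_p(n^{-1/2})$. The bounds on
$\bar A_n$ and $\bar M_n$ did not use (C6), so (\ref{taylor}) and (C2) give
$\sqrt n(\wh-\theta_n)=Z_n+o_p(1)$. By (C5), $Z_n=\Gamma_nG_n$ with
$\Gamma_n=\Psi_n^{-1}\Omega_n^{1/2}$ and $G_n\toL G\sim\mathcal N(0,I_p)$. As
$Z_n$ is tight, $\Gamma_n$ is bounded.

For any limit point $\Gamma$, the variable $|\Sigma_0^{-1/2}(d+\Gamma G)|^2$ has
the law $\chi_p^2(d^T\Sigma_0^{-1}d)$. Comparing means shows that
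$\Lambda=\Sigma_0^{-1/2}\Gamma\Gamma^T\Sigma_0^{-1/2}$ has trace $p$. The moment
generating function is finite on $(0,1/2)$, so no eigenvalue of $\Lambda$
exceeds one. Hence $\Lambda=I_p$, and $\Sigma_n=\Gamma_n\Gamma_n^T\to\Sigma_0$.
\end{proof}

\paragraph{Contamination.}
The bounds on $M_i(t_i)$ and $A_i(t_i)$ in (C7) follow from (C3) and (C4) when
these are imposed on $Y_i$ in place of $X_i$. The bound on $|\psi_i(t_i)|^2$ is
additional, and Section~\ref{counter} shows that it cannot be dropped.

The formulas in \cite{BGMP} are written with $IF_n(\theta_0)$, which is
$IF_n(\theta_n)$ when $d=0$. For $\theta_n=\theta_0+d/\sqrt n$, apply
(\ref{taylor}) at $\theta=\theta_0$ with $t_i$ in place of $Y_i$. By (C2) and
(C7),
\[
IF_n(\theta_n)=\Psi_n^{-1}(\theta_n)\Psi_n(\theta_0)\,IF_n(\theta_0)+o(1).
\]
So the two have the same limit whenever
$\Psi_n(\theta_n)-\Psi_n(\theta_0)\to0$, as in the regression models of
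Section~\ref{s4}. In \cite{BGMP} this passage from $\theta_n$ to $\theta_0$ is
made tacitly, within the expansion (b).

\begin{thebibliography}{99}

\bibitem{BGMP} Basu, A., Ghosh, A., Martin, N. and Pardo, L. (2018). Robust
Wald-type tests for non-homogeneous observations based on the minimum density
power divergence estimator. \emph{Metrika} 81, 493--522. arXiv:1707.02333.

\bibitem{BHHJ} Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998).
Robust and efficient estimation by minimising a density power divergence.
\emph{Biometrika} 85, 549--559.

\bibitem{Fo} Foutz, R. V. (1977). On the unique consistent solution to the
likelihood equations. \emph{J. Amer. Statist. Assoc.} 72, 147--148.

\bibitem{GB13} Ghosh, A. and Basu, A. (2013). Robust estimation for independent
non-homogeneous observations using density power divergence with applications
to linear regression. \emph{Electron. J. Statist.} 7, 2420--2456.

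\bibitem{GB19} Ghosh, A. and Basu, A. (2019). Power and level robustness of a
test for composite hypotheses under independent non-homogeneous data.
\emph{Statist. Probab. Lett.} 148, 35--42.

\bibitem{GMMP} Ghosh, A., Mandal, A., Martin, N. and Pardo, L. (2016).
Influence analysis of robust Wald-type tests. \emph{J. Multivariate Anal.} 147,
102--126.

\bibitem{HR} Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence
tests in general parametric models. \emph{J. Amer. Statist. Assoc.} 89,
897--904.

\bibitem{HP} Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of
convex processes. Preprint, arXiv:1107.3806.

\bibitem{JS} Jacod, J. and S{\o}rensen, M. (2017). A review of asymptotic
theory of estimating functions. arXiv:1711.10900.

\bibitem{Ku} Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth
M-estimators. arXiv:1809.05172.

\bibitem{Po} Portnoy, S. (1984). Asymptotic behavior of M-estimators of $p$
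regression parameters when $p^2/n$ is large. I. Consistency.
\emph{Ann. Statist.} 12, 1298--1309.

\bibitem{Ri} Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer.

\bibitem{Ru} Ruckdeschel, P. (2010). Higher order asymptotics for the MSE of
the sample median on shrinking neighborhoods. arXiv:1006.0045.

\bibitem{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}.
Cambridge University Press.

\bibitem{YJ} Yuan, K.-H. and Jennrich, R. I. (1998). Asymptotics of estimating
equations under natural conditions. \emph{J. Multivariate Anal.} 65, 245--260.

\end{thebibliography}

\end{document}
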